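# Singular rates of convergence in identifiable varying-coefficient additive models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The components of a varying-coefficient additive model can be estimated at one-dimensional rates when time and the covariates have a joint density bounded away from zero and infinity. We study how far this condition can be weakened. Suppose that the bivariate densities are bounded and that two standard nondegeneracy conditions hold. Every bounded identifiable parameter then has a finite rational index $r\ge1$. Spline least squares, under a sup-norm constraint, attains the usual error bound raised to the power $1/r$, and with Gaussian errors there is a local minimax lower bound of order $n^{-1/(2r)}$. The bounds agree when the true functions lie in a fixed spline space. With 18 covariates, every integer $r\ge2$ occurs, even when the regression function is linear and any two covariates together with time have a density bounded away from zero and infinity. A continuous Renshaw–Haberman mortality model, which has two covariates, contains an identifiable polynomial parameter with rate $n^{-1/6}$.

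**Keywords:** Additive model; B-splines; Concurvity; Łojasiewicz exponent; Minimax lower bound; Varying-coefficient model

## 1. Introduction

Additive models and varying-coefficient models are two standard ways of relating a longitudinal response to covariates $\mathbf Z(t)=(Z_1(t),\dots,Z_d(t))$. Both are contained in the varying-coefficient additive model (VCAM) of Zhang and Wang (2015),

$$m(t,\mathbf z)=\beta_0(t)+\sum_{k=1}^d\beta_k(t)\phi_k(z_k),\qquad (t,\mathbf z)\in[0,1]^{d+1}, \tag{1}$$

where

$$\int_0^1\beta_k(t)\,dt=1,\qquad \int_0^1\phi_k(z)\,dz=0\qquad(k=1,\dots,d). \tag{2}$$

Zhang, Zhong and Wang (2020) fitted (1) to sparse longitudinal data by spline least squares. They bounded the $L^2$ error of each component by

$$O_p\left[\{(K_A+K_C)/n\}^{1/2}+\rho_A+\rho_C\right], \tag{3}$$

where $K_A,K_C$ are numbers of knots and $\rho_A,\rho_C$ are approximation errors. Hu et al. (2021) studied a related three-step estimator.

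The bound (3) already gives the optimal one-dimensional rate, but it rests on a $(d+1)$-dimensional assumption. If $T$ denotes an observation time, $(T,\mathbf Z(T))$ must have a density bounded above and below on the whole cube. The two submodels are less demanding. In an additive model, conditions on univariate and bivariate densities make every identifiable decomposition stable (Breiman and Friedman, 1985; Bickel et al., 1993; Mammen et al., 1999). In a varying-coefficient model, a bound on a conditional second-moment matrix suffices (Huang et al., 2004).

The distinction matters in applications. The mortality model of Renshaw and Haberman (2006) is a VCAM in which $t$ is age and the covariates are birth date and calendar date. These three variables have no joint density. The identification and fitting difficulties of that model are discussed by Hunt and Villegas (2015), Beutner et al. (2017) and Guo and Li (2023).

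We therefore ask whether identifiability, together with conditions on low-dimensional marginals, implies (3). We show that bounded bivariate densities and two standard nondegeneracy conditions always give a polynomial rate for a sup-norm constrained estimator, namely (3) raised to a power $1/r$. However, for every $q\ge2$ there is a fixed dimension $d$ in which $r$ can be any integer greater than one, although every set of $q$ covariates satisfies the density assumption of Zhang et al. (2020). In these examples, with Gaussian errors, no estimator improves on $n^{-1/(2r)}$ locally uniformly.

Rates of this form are familiar in parametric models with singular information (Sargan, 1983; Rotnitzky et al., 2000; Watanabe, 2009) and in finite mixtures (Chen, 1995; Heinrich and Kahn, 2018). Our reduction to finitely many dimensions follows the method of Simon (1983). The new points are that this reduction governs the whole bounded VCAM class, with no smoothness restriction on competing parameters, and that singularities of every integer order occur at identifiable VCAMs.

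Section 2 defines the estimator and Section 3 gives the general bounds. Section 4 constructs the examples, and Section 5 discusses what remains open. Assumptions and proofs are in the appendix.

## 2. Methodology

Write $\theta=(\beta_0,\dots,\beta_d,\phi_1,\dots,\phi_d)$ and let $m_\theta$ be the function (1). We regard $\theta$ as an element of $\mathcal H=L^2[0,1]^{2d+1}$, with norm $\|\cdot\|$. The largest essential sup-norm of its components is $\|\theta\|_\infty$. Let $\Theta$ be the set of parameters satisfying (2), and put $\Theta_B=\{\theta\in\Theta:\|\theta\|_\infty\le B\}$.

The true parameter is $\theta^*$, and $m_*=m_{\theta^*}$. We observe $(Y_{ij},T_{ij},\mathbf Z_{ij})$, where

$$Y_{ij}=m_*(T_{ij},\mathbf Z_{ij})+\varepsilon_{ij},\qquad \varepsilon_{ij}=W_i(T_{ij})+e_{ij}\qquad(i=1,\dots,n;\ j=1,\dots,n_i).$$

Here $W_i$ is a subject-specific process and $e_{ij}$ is a measurement error. Each $(T_{ij},\mathbf Z_{ij})$ has the law $P$ of a vector $(T,Z_1,\dots,Z_d)$. We write $\|\cdot\|_P$ for the $L^2(P)$ norm. The empirical norm and inner product, which average over all $N=\sum_i n_i$ observations, are $\|\cdot\|_n$ and $\langle\cdot,\cdot\rangle_n$.

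Choose a B-spline space for each component, and let $J$ be the sum of their dimensions. Let $\Theta_{B,n}$ consist of the elements of $\Theta_B$ with components in these spaces. The estimator is

$$\hat\theta\in\operatorname*{argmin}_{\theta\in\Theta_{B,n}}\|Y-m_\theta\|_n^2,\qquad \hat m=m_{\hat\theta}. \tag{4}$$

This is the estimator of Zhang et al. (2020) with the added bound $B$. It uses no knowledge of $P$ or of the index $r$. Its approximation error is $\rho=\inf_{\theta\in\Theta_{B,n}}\|\theta-\theta^*\|$. Spline spaces contain the constants, so $\rho=O(\rho_A+\rho_C)$ when $\|\theta^*\|_\infty<B$ and $\rho_A,\rho_C\to0$.

Let $\mathcal H_0=\Theta-\theta^*$, a closed subspace of $\mathcal H$, and let $\Phi=(\Phi_0,\dots,\Phi_d)^\top=(1,\phi_1^*(Z_1),\dots,\phi_d^*(Z_d))^\top$. For $h=(b_0,\dots,b_d,f_1,\dots,f_d)\in\mathcal H$,

$$m_{\theta^*+h}-m_*=Ah+Q(h,h), \tag{5}$$

where the linear map $A$ and the symmetric bilinear map $Q$ are given by

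$$Ah=\sum_{k=0}^d b_k(T)\Phi_k+\sum_{k=1}^d\beta_k^*(T)f_k(Z_k),\qquad Q(h,h)=\sum_{k=1}^d b_k(T)f_k(Z_k).$$

The space $\mathcal K=\{h\in\mathcal H_0:Ah=0\}$ contains the directions that are invisible to first order. We write $\mathcal K^\perp$ for its orthogonal complement in $\mathcal H_0$.

## 3. Theoretical properties

Assumptions 1–3 in the appendix require bounded bivariate densities, two nondegeneracy conditions, and identifiability of $\theta^*$ in $\Theta_B$. Assumption 4 describes sparse sampling with sub-Gaussian errors, and Assumption 5 makes the $e_{ij}$ Gaussian. Positive constants $c,C$ may depend on $P$, $\theta^*$ and the constants in these assumptions. The notation $a\asymp b$ means $cb\le a\le Cb$.

Following Donoho and Liu (1991), we first study the modulus

$$\omega(\epsilon)=\sup\{\|\theta-\theta^*\|:\theta\in\Theta_B,\ \|m_\theta-m_*\|_P\le\epsilon\}.$$

**Theorem 1** (*Stability*). *Under Assumptions 1–3, there is a rational number $r$ such that*

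$$\omega(\epsilon)\asymp\epsilon^{1/r}\qquad\text{as }\epsilon\to0.$$

*If $\mathcal K=\{0\}$ then $r=1$, and otherwise $r\ge2$.*

We call $r$ the *index* of $\theta^*$. It does not affect the following bound for the regression function.

**Theorem 2** (*$L^2$ Convergence*). *Under Assumptions 1 and 4, if $\theta^*\in\Theta_B$, then*

$$E\|\hat m-m_*\|_P^2\le C(J/n+\rho^2).$$

**Corollary 1** (*$L^2$ Convergence*). *Under Assumptions 1–4,*

$$\|\hat\theta-\theta^*\|=O_p\left[\{(J/n)^{1/2}+\rho\}^{1/r}\right].$$

If the joint density is bounded above and below, $\|\theta^*\|_\infty<B$, and no $\phi_k^*$ is zero, then Assumptions 1–3 hold with $\mathcal K=\{0\}$. Corollary 1 then gives (3). In general the power $1/r$ cannot be avoided.

**Theorem 3** (*Lower Bound*). *Under Assumptions 1–5, there are $c>0$ and $\theta^{(n)}\in\Theta_B$, with $\|\theta^{(n)}-\theta^*\|_\infty\to0$, such that for all large $n$,*

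$$\inf_{\tilde\theta}\ \max_{\theta\in\{\theta^*,\theta^{(n)}\}}{\Pr}_\theta\left(\|\tilde\theta-\theta\|\ge c\,n^{-1/(2r)}\right)\ge\frac14 .$$

*The infimum is over all estimators, including those that know the laws of the design and the errors.*

If $\theta^*$ lies in fixed spline spaces, Corollary 1 with those spaces gives $n^{-1/(2r)}$, matching Theorem 3. If its components have $s$ bounded derivatives, splines of order at least $s$ with about $n^{1/(2s+1)}$ equally spaced knots give $n^{-s/\{r(2s+1)\}}$. For infinitely differentiable components the exponent $1/(2r)$ can thus be approached arbitrarily closely.

The alternatives in Theorem 3 need not be smooth in general. In our examples they lie on an explicit curve of splines or polynomials. We call $\theta^*$ *simple of order* $r\ge2$ if there is a polynomial curve $\theta_\lambda=\theta^*+\sum_{l\ge1}\lambda^lh_l$, with bounded $h_l\in\mathcal H_0$, such that $h_1\ne0$ spans $\mathcal K$ and

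$$m_{\theta_\lambda}=m_*+\lambda^r\psi+O(|\lambda|^{r+1})\ \text{ in }L^\infty(P),\qquad \psi\notin A\mathcal H_0. \tag{6}$$

**Theorem 4** (*Exact Rate*). *Let Assumptions 1–3 hold and let $\theta^*$ be simple of order $r$.*

*(a) The index is $r$, and the alternatives in Theorem 3 can be taken on the curve $\theta_\lambda$.*

*(b) Suppose also that Assumptions 4 and 5 hold and that $r$ is odd. Let the spline spaces contain the curve and have bounded orders and mesh ratios, with $J=o(n^{1/(2r+1)})$. Then $n^{1/(2r)}\|\hat\theta-\theta^*\|$ and its reciprocal are both $O_p(1)$.*

Part (b) concerns one fixed parameter, at which the approximation error is zero. It shows that the bound (3) fails for the estimator (4) even pointwise.

## 4. Examples

### 4.1. Every integer index

**Theorem 5** (*Arbitrarily Slow Rates*). *Let $q\ge2$ and $r\ge2$ be integers, and let $d=(q+1)(q+4)$. There is a covariate process $\mathbf Z(\cdot)$, whose paths are affine in $t$, with the following properties when $T$ is uniform and independent of $\mathbf Z(\cdot)$.*

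*(a) Any $q$ covariates together with $T$ have a density on $[0,1]^{q+1}$ that lies between two positive constants depending on $q$ and $r$.*

*(b) The linear model*

$$\beta_0^*=0,\qquad\beta_k^*=1,\qquad\phi_k^*(z)=z-\tfrac12\qquad(k=1,\dots,d)$$

*satisfies Assumptions 1–3 for every $B>1$ and is simple of order $r$.*

*(c) The curve $\theta_\lambda$ consists of cubic splines with fixed, equally spaced knots. If $r$ is odd, every $\theta_\lambda$ is identifiable in $\Theta$.*

The dimension does not depend on $r$, and equals 18 when $q=2$. For odd $r$, the lower bound $n^{-1/(2r)}$ holds within a one-parameter family of identifiable VCAMs.

We now give the construction. Let $\mathsf B$ be the centered cardinal cubic B-spline, and put

$$g(u)=\sum_{|i|\le5}\frac{i}{16}\,\mathsf B(16u-i).$$

This function is odd, vanishes outside $(-1/2,1/2)$, satisfies $|g|\le1/2$, and equals $u$ for $|u|\le1/4$. Put $\nu=r-1$ and $\tau=2t-1$, and define

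$$g_0(z)=z-\tfrac12,\qquad g_j(z)=g(\nu z-j+\tfrac12)\quad(j=1,\dots,\nu).$$

For $j\ge1$, the function $g_j$ is supported in the cell $I_j=((j-1)/\nu,j/\nu)$. The functions $g_0,\dots,g_\nu$ are linearly independent and integrate to zero.

Let $\xi$ be uniform on $\Xi=\{\xi\in\mathbb R^{q+1}:\sum_l\xi_l=0,\ \max_l|\xi_l|<1/12\}$. For $|a|\le1/2$, a *block of type $(j,a)$* consists of the $q+1$ points

$$\frac1\nu\left(j-\frac12-\frac a{q+1}+\xi_l\right)\qquad(l=1,\dots,q+1).$$

They lie in the linear part of $g_j$. Hence $g_j$ sums to $-a$ over the block, and the other functions among $g_1,\dots,g_\nu$ vanish on it.

Take independent uniform variables $U_0,\dots,U_q$, and let $I_{j_i}$ be the cell containing $U_i$. Using independent copies of $\xi$ that do not depend on $t$, form $q+3$ blocks:

* one of type $(j_i,g_{j_i}(U_i))$ for each $i=0,\dots,q$;
* one of type $(1,\tau g_0(U_0))$;
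* one of type $(j_0+1,\tau g_{j_0}(U_0))$ if $j_0<\nu$, and of type $(1,0)$ otherwise.

Set $Z_1(t)=U_0$. Let $Z_2(t),\dots,Z_d(t)$ list $U_1,\dots,U_q$ and all the block entries in a uniformly random order, chosen independently and once for all $t$. By construction,

$$\sum_{k=1}^d g_j(Z_k(t))+\tau g_{j-1}(Z_1(t))=0\qquad(j=1,\dots,\nu). \tag{7}$$

Define $\theta_\lambda$ by

$$\beta_0=0,\qquad\beta_1=1+\lambda\tau,\qquad\beta_2=\dots=\beta_d=1,\qquad\phi_1=\dots=\phi_d=\sum_{j=0}^\nu\lambda^jg_j.$$

For $1\le j\le\nu$, the coefficient of $\lambda^j$ in $m_{\theta_\lambda}$ is the left side of (7). Therefore, almost surely,

$$m_{\theta_\lambda}=m_*+\lambda^r(2T-1)g_\nu(Z_1). \tag{8}$$

A change of order $\lambda$ in the components changes the regression function by only $\lambda^r$.

**Remark 1.** Both submodels are well behaved on this design. Since the $\phi_k^*$ are linear, Assumption 2(a) is the usual design condition for the varying-coefficient model. The additive directions $b_1=\dots=b_d=0$ meet $\mathcal K$ only at zero, so the additive model has a modulus of order $\epsilon$ by Lemma 1. The slow rate is caused by embedding these models in the VCAM.

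### 4.2. An age–period–cohort model

Let age $T$ and birth date $U$ be jointly uniform on

$$\Omega=\{(t,u):1<t<2,\ 0<u<3,\ 3/2<u+t<9/2\}.$$

This is a rectangle in age and calendar date with the extreme cohorts removed. With $Z_1=U$ and $Z_2=U+T$, model (1) is a continuous version of the Renshaw–Haberman model. It is understood that each variable is rescaled to $[0,1]$ and that the factors are normalized as in (2).

**Theorem 6** (*Two Covariates*). *On this design, the parameter $\theta^*$ given by*

$$m_*=\tfrac12Z_1^2+\tfrac13T^2Z_2^3$$

*satisfies Assumptions 1–3 for every $B>\|\theta^*\|_\infty$. It is simple of order three, and the components of the curve $\theta_\lambda$ are polynomials of degree at most four.*

Under Assumptions 4 and 5, the local minimax lower bound is therefore $n^{-1/6}$. This is also the exact order of the error of (4) with quartic splines and $J=o(n^{1/7})$ on equally spaced knots.

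## 5. Discussion

In this article we replaced the joint density condition for the VCAM by Assumptions 1–3. These assumptions guarantee a polynomial modulus. By Theorem 5, they give no lower limit on its exponent, even when supplemented by two-sided density bounds on all marginals of any fixed order.

Assumption 1 cannot simply be dropped, as a standard rotation example shows. Let $T$ and $Z_1$ be independent and uniform. Let $Z_2$ equal $Z_1$ or $Z_1+\alpha$ modulo one according to a fair coin, with $\alpha$ irrational. If $f_1(Z_1)+f_2(Z_2)$ is constant, then $f_2$ is invariant under the rotation, so both functions are constant. Hence Assumptions 2 and 3 hold at the linear model of Theorem 5 with $d=2$. Adding $c\cos(2\pi lz)$ to $\phi_1^*$ and subtracting it from $\phi_2^*$, with $l\alpha\to0$ modulo one, shows that $\omega(\epsilon)$ does not tend to zero.

Two questions remain open. For $r>1$ and components of finite smoothness $s$, we have not closed the gap between $n^{-s/\{r(2s+1)\}}$ and $n^{-1/(2r)}$. We also do not know the largest index possible in the Renshaw–Haberman model.

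## Appendix

### A.1. Assumptions

**Assumption 1.** Every pair among $T,Z_1,\dots,Z_d$ has a bounded density on $[0,1]^2$.

The marginal densities, denoted by $p_0,p_1,\dots,p_d$, are then bounded as well.

**Assumption 2.** There is $c>0$ such that, for almost all $t$ and $z$ in $[0,1]$,

(a) the smallest eigenvalue of $p_0(t)E(\Phi\Phi^\top\mid T=t)$ is at least $c$;

(b) $p_k(z)E\{\beta_k^*(T)^2\mid Z_k=z\}\ge c$ for $k=1,\dots,d$.

**Assumption 3.** We have $\|\theta^*\|_\infty<B$, and $\theta^*$ is the only $\theta\in\Theta_B$ with $\|m_\theta-m_*\|_P=0$.

**Assumption 4.** Subjects are independent, and the $n_i$ are nonrandom with $1\le n_i\le M$. Conditionally on the times and covariates, $\varepsilon_i=(\varepsilon_{i1},\dots,\varepsilon_{in_i})^\top$ satisfies $E\exp(a^\top\varepsilon_i)\le\exp(L|a|^2)$ for all vectors $a$.

**Assumption 5.** The $e_{ij}$ are independent $N(0,\sigma^2)$ variables, $\sigma>0$, independent of the times, the covariates and the $W_i$.

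Assumption 2(a) is the usual condition for estimating the coefficient functions when the $\phi_k^*$ are known. Assumption 2(b) is the corresponding condition for estimating one $\phi_k^*$ when everything else is known. Assumption 4 holds under the sampling and error conditions of Zhang et al. (2020).

### A.2. Proof of Theorem 1

By Assumption 1, $A:\mathcal H\to L^2(P)$ is bounded and $\|Q(h,h')\|_P\le C\|h\|\|h'\|$. Moreover, let $V,V'$ be distinct coordinates of $(T,Z_1,\dots,Z_d)$ and let $\zeta\in L^\infty(P)$. Then

$$E\{u(V)v(V')\zeta\}=\iint u(s)v(s')\kappa(s,s')\,ds\,ds', \tag{9}$$

where $\kappa$ is the density of $(V,V')$ times $E(\zeta\mid V,V')$. This kernel is bounded. Its integral operator is therefore compact on $L^2$ and bounded from $L^2$ to $L^\infty$.

**Lemma 1.** *Under Assumptions 1–3, $\mathcal K$ is finite-dimensional and consists of bounded elements. The map $A$ is bounded below on every closed subspace of $\mathcal H_0$ that meets $\mathcal K$ only at zero. Let $\Pi$ be the orthogonal projection onto the closed space $A\mathcal H_0$, and let $A^+\zeta$ be the element $y\in\mathcal K^\perp$ with $Ay=\Pi\zeta$. Then $\|A^+\zeta\|_\infty\le C\|\zeta\|_\infty$.*

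**Proof.** Expanding $\|Ah\|_P^2$ gives $A^*A=D+S$ on $\mathcal H$. Here $D$ multiplies $(b_0,\dots,b_d)$ by the matrix in Assumption 2(a), and multiplies $f_k$ by the function in Assumption 2(b). Thus $D$ has a bounded inverse on both $L^2$ and $L^\infty$. The operator $S$ collects the remaining terms, all of the form (9).

If $h_n$ is bounded in $\mathcal H$ and $Ah_n\to0$, then $h_n=D^{-1}(A^*Ah_n-Sh_n)$ has a convergent subsequence. This shows that $\mathcal K$ is finite-dimensional and proves the lower bound on $A$. Every $h\in\mathcal K$ equals $-D^{-1}Sh$, so it is bounded.

Let $y=A^+\zeta$, so that $\|y\|\le C\|\zeta\|_P$. The element $\gamma=A^*(Ay-\zeta)$ is orthogonal to $\mathcal H_0$. Its components are therefore constants, of size at most $C\|\zeta\|_P$. The components of $A^*\zeta$ are $p_0E(\zeta\Phi_k\mid T)$ and $p_kE\{\zeta\beta_k^*(T)\mid Z_k\}$, which are bounded by $C\|\zeta\|_\infty$. The last claim follows from $y=D^{-1}(\gamma+A^*\zeta-Sy)$. □

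The set $\Theta_B$ is not compact, so identifiability alone does not exclude distant parameters with nearly the same regression function. The next lemma excludes them.

**Lemma 2.** *Under Assumptions 1–3, $\omega(\epsilon)\to0$ as $\epsilon\to0$.*

**Proof.** Let $\theta_n=\theta^*+h_n\in\Theta_B$ satisfy $\|m_{\theta_n}-m_*\|_P\to0$. The set $\Theta_B$ is weakly compact. If a subsequence converges weakly to $\theta$, then (9) and compactness give $E(m_{\theta_n}\zeta)\to E(m_\theta\zeta)$ along it for every bounded $\zeta$. Hence $m_\theta=m_*$ almost surely, and $\theta=\theta^*$. Thus $h_n\to0$ weakly.

Write $m_{\theta_n}-m_*=R_n+R_n'$, where

$$R_n=\sum_{l=0}^db_{nl}(T)\Phi_l,\qquad R_n'=\sum_{k=1}^d\beta_{nk}(T)f_{nk}(Z_k).$$

Each term of $E(R_nR_n')$ has the form (9), with $u=b_{nl}\beta_{nk}$ bounded, $v=f_{nk}$ tending weakly to zero, and $\zeta=\Phi_l$. So $E(R_nR_n')\to0$, and consequently $\|R_n\|_P\to0$. Assumption 2(a) gives $b_{nl}\to0$ in $L^2$.

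It follows that $Q(h_n,h_n)\to0$, and then $Ah_n\to0$ by (5). Since $S$ is compact, $h_n=D^{-1}(A^*Ah_n-Sh_n)\to0$. □

**Proof of Theorem 1.** By Lemma 2 it suffices to consider small $\|\theta-\theta^*\|$. If $\mathcal K=\{0\}$, Lemma 1 and (5) give $\omega(\epsilon)\le C\epsilon$. Adding a constant to $\beta_0^*$ gives the reverse bound.

Suppose $\mathcal K\neq\{0\}$. For $x\in\mathcal K$, consider the equation

$$y+A^+Q(x+y,x+y)=0$$

in the Banach space of bounded elements of $\mathcal K^\perp$, with the sup-norm. By Lemma 1 its left side is a continuous polynomial map, whose derivative in $y$ at the origin is the identity. The analytic implicit function theorem gives an analytic solution $y(x)$ near zero, with $\|y(x)\|_\infty=O(\|x\|^2)$.

Put $h(x)=x+y(x)$. For small $x$ we have $\theta^*+h(x)\in\Theta_B$, and

$$G(x):=m_{\theta^*+h(x)}-m_*=(I-\Pi)Q(h(x),h(x)).$$

The function $\|G(x)\|_P^2$ is real analytic near zero in the finite-dimensional space $\mathcal K$. By Assumption 3 it is positive for small $x\ne0$.

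We use the following form of the Łojasiewicz inequality. If $\ell$ is real analytic near $0\in\mathbb R^k$ and positive off the origin, then $\min_{|x|=s}\ell(x)\sim cs^a$ as $s\downarrow0$, for some $c>0$ and rational $a$. Indeed, this minimum is a globally subanalytic function of $s$, and such functions have Puiseux expansions (van den Dries and Miller, 1996). Hence

$$\min_{\|x\|=s}\|G(x)\|_P\asymp s^r \tag{10}$$

for a rational $r$. Since $\|G(x)\|_P=O(\|x\|^2)$, we have $r\ge2$.

Every $\theta\in\Theta$ near $\theta^*$ can be written as $\theta^*+h(x)+w$, with $x\in\mathcal K$, $w\in\mathcal K^\perp$ and $\|x\|+\|w\|\asymp\|\theta-\theta^*\|$. By (5),

$$m_\theta-m_*=G(x)+Aw+Q(2h(x)+w,w).$$

The first two terms are orthogonal, and the third is $o(\|w\|)$ as $\theta\to\theta^*$. Therefore $\|m_\theta-m_*\|_P\asymp\|G(x)\|_P+\|w\|$, and (10) gives $\omega(\epsilon)\le C\epsilon^{1/r}$. For the reverse bound, take $w=0$ and a minimizer in (10) with $s=c\epsilon^{1/r}$. □

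### A.3. Proofs of Theorem 2, Corollary 1 and Theorem 3

The next lemma uses random hyperplanes to bound an entropy, a device familiar from one-bit sensing (e.g., Bilyk and Lacey, 2015).

**Lemma 3.** *Let $\mathcal V\subset\mathbb R^N$ be contained in the image of $\mathbb R^J$ under a polynomial map of degree at most $d_0$. Let $\eta$ be a random vector with $E\exp(a^\top\eta)\le\exp(L|a|^2)$ for all $a$. Then*

$$E\sup_{v\in\mathcal V\setminus\{0\}}(\eta^\top v)^2/|v|^2\le CLJ,$$

*where $C$ depends only on $d_0$.*

**Proof.** Any $k\ge J$ polynomials of degree at most $d_0$ in $J$ variables have at most $(8ed_0k/J)^J$ sign patterns (Warren, 1968; Goldberg and Jerrum, 1995). So the half-spaces $H_v=\{a:a^\top v>0\}$, $v\in\mathcal V$, have VC dimension $V\le CJ$.

Under any probability measure, such a class contains at most $e(V+1)(2e/\epsilon)^V$ sets whose pairwise symmetric differences have measure greater than $\epsilon$ (Haussler, 1995). For unit vectors $v,v'$, the standard Gaussian measure of $H_v\triangle H_{v'}$ is their angle divided by $\pi$, which is at least $|v-v'|/\pi$. The set $\{v/|v|:v\in\mathcal V\setminus\{0\}\}$ therefore has $\epsilon$-entropy at most $CJ\log(C/\epsilon)$. Dudley's inequality in its tail form (Vershynin, 2018, Section 8.1) completes the proof. □

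**Proof of Theorem 2.** Let $\bar\theta\in\Theta_{B,n}$ attain $\rho$, and put $\bar m=m_{\bar\theta}$. Then $E\|\bar m-m_*\|_n^2=\|\bar m-m_*\|_P^2\le C\rho^2$.

The class $\mathcal F=\{m_\theta-\bar m:\theta\in\Theta_{B,n}\}$ is bounded by a constant $B'$, and is quadratic in the spline coefficients. For $\hat f=\hat m-\bar m$, definition (4) gives

$$\|\hat f\|_n^2\le2\langle\varepsilon+m_*-\bar m,\hat f\rangle_n.$$

Lemma 3, applied conditionally on the design, yields $E\|\hat f\|_n^2\le C(J/n+\rho^2)$.

To pass to $\|\cdot\|_P$ we use offset symmetrization, as in Liang et al. (2015). Let $P_n$ be the empirical law of the independent points $X_i=(T_{i1},\mathbf Z_{i1})$, and let $P_n'$ be an independent copy. Let $\eta_i$ be independent random signs. Since $P_n'-3P_n=2(P_n'-P_n)-(P_n'+P_n)$,

$$\begin{aligned}E\sup_{\mathcal F}(\|f\|_P^2-3P_nf^2)&\le\frac2nE\sup_{\mathcal F}\sum_i\{2\eta_if(X_i)^2-f(X_i)^2\}\\&\le\frac2nE\sup_{\mathcal F}\sum_i\{4B'\eta_if(X_i)-f(X_i)^2\}\le\frac{CJ}n .\end{aligned}$$

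The second step is the contraction inequality, which remains valid when a term not involving the signs is added inside the supremum (Meir and Zhang, 2003). The third uses $4B'\eta^\top v-|v|^2\le4B'^2(\eta^\top v)^2/|v|^2$ and Lemma 3. Finally, $P_n\hat f^2\le M\|\hat f\|_n^2$, and the result follows. □

**Proof of Corollary 1.** Theorem 1 and the boundedness of $\Theta_B$ give $\|\theta-\theta^*\|\le C\|m_\theta-m_*\|_P^{1/r}$ throughout $\Theta_B$. Apply Theorem 2. □

**Proof of Theorem 3.** Put $\epsilon_n=\sigma(Mn)^{-1/2}$. The proof of Theorem 1 provides $\theta^{(n)}\in\Theta_B$, converging to $\theta^*$ in sup-norm, with $\|m_{\theta^{(n)}}-m_*\|_P\le\epsilon_n$ and $\|\theta^{(n)}-\theta^*\|\ge2cn^{-1/(2r)}$.

Revealing the $W_i$ cannot decrease the Kullback–Leibler divergence between the two data laws. That divergence is thus at most $N\epsilon_n^2/(2\sigma^2)\le1/2$. By Pinsker's inequality, the two error probabilities of any test sum to at least $1/2$. Apply this to the test that selects the parameter closer to $\tilde\theta$. □

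### A.4. Proof of Theorem 4

(a) The map $\lambda\mapsto\langle\theta_\lambda-\theta^*,h_1\rangle$ has nonzero derivative at zero. Each $\theta\in\Theta$ near $\theta^*$ is therefore of the form $\theta_\lambda+w$, with $w\in\mathcal K^\perp$ and $|\lambda|+\|w\|\asymp\|\theta-\theta^*\|$. By (5) and (6),

$$m_\theta-m_*=\lambda^r\psi+Aw+R(\lambda,w),\qquad R(\lambda,w)=O(|\lambda|^{r+1})+Q(2(\theta_\lambda-\theta^*)+w,w).$$

Since $\psi$ lies outside the closed space $A\mathcal H_0$, we have $\|a\psi+Aw\|_P\asymp|a|+\|w\|$. Consequently,

$$\|m_\theta-m_*\|_P\asymp|\lambda|^r+\|w\|. \tag{11}$$

Together with Lemma 2, this shows that the index is $r$. In Theorem 3 we may take $w=0$ and $\lambda$ a small multiple of $n^{-1/(2r)}$.

(b) Put $\delta=(J/n)^{1/2}$, and let $\mathcal W_n$ be the space of spline elements of $\mathcal K^\perp$. Here $\rho=0$. By Theorem 2, Lemma 2 and (11), with probability tending to one $\hat\theta=\theta_{\hat\lambda}+\hat w$, where $\hat w\in\mathcal W_n$ and $|\hat\lambda|^r+\|\hat w\|=O_p(\delta)$.

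The conditions on the splines give $\|w\|_\infty\le CJ^{1/2}\|w\|$ on $\mathcal W_n$. Consider the map $(a,w)\mapsto a\psi+Aw$, and the maps taking $w$ to one of its components. In orthonormal coordinates, each is represented by a feature vector of squared length at most $CJ$. By independence of subjects, its empirical and population Gram matrices differ by $O_p(Jn^{-1/2})=o_p(1)$ in Frobenius norm. Hence, with probability tending to one,

$$\|a\psi+Aw\|_n\asymp|a|+\|w\|,\qquad\|Q(h,w)\|_n\le C\|h\|_\infty\|w\| \tag{12}$$

for all $a\in\mathbb R$, $w\in\mathcal W_n$ and spline elements $h$.

Let $(\tilde a,\tilde w)$ minimize $\|\varepsilon-a\psi-Aw\|_n$ over $\mathbb R\times\mathcal W_n$. Lemma 3 and (12) give $|\tilde a|+\|\tilde w\|=O_p(\delta)$. As $r$ is odd, we may put $\tilde\lambda=\tilde a^{1/r}$. Since $J^{1/2}\delta=o(\delta^{1/r})$, the parameter $\theta_{\tilde\lambda}+\tilde w$ belongs to $\Theta_{B,n}$ with probability tending to one.

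At both $(\hat\lambda,\hat w)$ and $(\tilde\lambda,\tilde w)$, (12) gives $\|R\|_n=O_p(\delta^{1+1/r})$. The remainder $R$ is a polynomial of fixed degree in $(\lambda,w)$, so Lemma 3 gives $\langle\varepsilon,R\rangle_n=O_p(\delta^{2+1/r})$. At both points, therefore, the criterion in (4) equals

$$\|\varepsilon-\lambda^r\psi-Aw\|_n^2+O_p(\delta^{2+1/r}).$$

The last term is $o_p(1/n)$, because $n\delta^{2+1/r}=(J^{2r+1}/n)^{1/(2r)}$. The optimality of $\hat\theta$, the Pythagorean identity and (12) now give

$$\hat\lambda^r=\tilde a+o_p(n^{-1/2}).$$

Let $\psi_n$ be the residual of $\psi$ after empirical projection onto $A\mathcal W_n$. Then $\tilde a=\langle\varepsilon,\psi_n\rangle_n/\|\psi_n\|_n^2$, and $\|\psi_n\|_n\asymp1$ on the event (12). Assumption 4 gives $\tilde a=O_p(n^{-1/2})$. Given the design and the $W_i$, the variable $\tilde a$ is normal with variance $\sigma^2/(N\|\psi_n\|_n^2)$, so $1/\tilde a=O_p(n^{1/2})$. The claim follows because $\|\hat\theta-\theta^*\|\asymp|\hat\lambda|+\|\hat w\|$ and $\delta=o(n^{-1/(2r)})$. □

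### A.5. Proof of Theorem 5

We first show that (7) lists all the additive relations among the covariates.

**Lemma 4.** *Fix $t$. Let $F_1,\dots,F_d\in L^2[0,1]$ integrate to zero, and suppose that $\sum_kF_k(Z_k(t))$ is almost surely constant. Then the constant is zero, and for some $x_1,\dots,x_\nu$,*

$$F_1=\sum_{j=1}^\nu x_j(g_j+\tau g_{j-1}),\qquad F_2=\dots=F_d=\sum_{j=1}^\nu x_jg_j .$$

**Proof.** The identity holds for each ordering of the last $d-1$ covariates. Compare two orderings that differ by exchanging $U_1$ and $U_2$ in positions $k,l\ge2$. This gives $(F_k-F_l)(U_1)=(F_k-F_l)(U_2)$ almost surely. Hence $F_2=\dots=F_d=:F$.

Given $U_0,\dots,U_q$, the sums of $F$ over the blocks are independent and have a constant total. Each is therefore conditionally constant. Consider the block attached to $U_1$, on the event $U_1\in I_j$. Put $\tilde F(u)=F\{(j-1/2+u)/\nu\}$ and $b=-g_j(U_1)/(q+1)$. For almost every $U_1$, the sum $\sum_l\tilde F(b+\xi_l)$ is constant almost everywhere on $\Xi$.

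Apply $(\partial_{\xi_1}-\partial_{\xi_3})(\partial_{\xi_1}-\partial_{\xi_2})$ in the sense of distributions. This shows that $\tilde F''=0$ on $(b-1/12,b+1/12)$. The values of $b$ obtained are dense in an interval containing zero. So the union of these intervals is an open interval containing zero, on which $\tilde F(u)=\alpha_j+x_ju$. The block sum is thus $(q+1)\alpha_j-x_jg_j(U_1)$.

The sum of $F(U_1)$ and this block sum is independent of the other terms, so it equals a constant $\gamma$. Therefore

$$F=\gamma-(q+1)\alpha_j+x_jg_j\quad\text{on }I_j.$$

Comparison near the midpoint of $I_j$ gives $\alpha_j=\gamma/(q+2)$ for every $j$. Since $F$ integrates to zero, $\gamma=0$ and $F=\sum_jx_jg_j$. The statements about $F_1$ and the constant now follow from (7) and $\int F_1=0$. □

**Proof of Theorem 5.** *Densities.* Fix $t$ and $q$ covariates. With positive probability the ordering places variables $U_i$ in all of these positions, which gives the lower bound. Any $q$ or fewer coordinates of $\xi$ have a bounded density. Given the ordering and all the $U_i$, the selected block entries therefore have a uniformly bounded joint density. This gives the upper bound, and proves (a) and Assumption 1.

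*Nondegeneracy.* Assumption 2(b) follows from (a). Lemma 4, applied to multiples of $g_0$, shows that the second-moment matrix in Assumption 2(a) is nonsingular for each $t\in[0,1]$. It is continuous in $t$, so Assumption 2(a) holds.

*Identifiability.* Suppose that $\theta\in\Theta$ and $m_\theta=m_{\theta_\lambda}$ almost surely. By (8) and Lemma 4, for almost every $t$ we have $\beta_0(t)=0$ and

$$\beta_k(t)\phi_k=\sum_{j=0}^\nu x_j(t)g_j\quad(k\ge2),\qquad\beta_1(t)\phi_1=\sum_{j=0}^\nu\{x_j(t)+\tau x_{j+1}(t)\}g_j,$$

where $x_0=1$ and $x_r=\lambda^r$. The coefficient of $g_0$ in the first equation shows that $\beta_k$ is constant, hence equal to one, for $k\ge2$. So the $x_j$ do not depend on $t$.

Integrating the second equation over $t$ gives $\phi_1=\sum_{j=0}^\nu x_jg_j$. Comparing coefficients then gives $\beta_1=1+x_1\tau$ and $x_{j+1}=x_1x_j$ for $j=0,\dots,\nu$. Thus $\theta=\theta_{x_1}$ and $x_1^r=\lambda^r$. Taking $\lambda=0$ proves Assumption 3. For odd $r$ we obtain $x_1=\lambda$. This proves (c), since the knots of the $g_j$ are multiples of $1/(16\nu)$.

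*Order.* Let $\psi=(2T-1)g_\nu(Z_1)$, and suppose that $Ah=a\psi$ with $h\in\mathcal H_0$. Lemma 4 gives $b_0=0$ and

$$b_k(t)g_0+f_k=\sum_{j=1}^\nu x_j(t)g_j\quad(k\ge2),\qquad b_1(t)g_0+f_1=\sum_{j=0}^\nu\{x_j(t)+\tau x_{j+1}(t)\}g_j,$$

now with $x_0=0$ and $x_r=a$. As before, $b_k=0$ for $k\ge2$ and the $x_j$ are constant. On the left of the second equation, only the coefficient of $g_0$ can vary with $t$. Hence $x_2=\dots=x_r=0$, so that $a=0$ and $h=x_1h_1$. Together with (8), this shows that $\theta^*$ is simple of order $r$. □

### A.6. Proof of Theorem 6

Write $x=u+t$. The bivariate densities are bounded, and the univariate densities are bounded below on their ranges. Every section of $\Omega$ at fixed $t$ contains $1/2<u<5/2$, and also contains $2<x<4$. The functions $1,u^2,(u+t)^3$ are linearly independent for each $t\in[1,2]$, and the coefficient functions $1$ and $t^2$ are bounded below. Assumptions 1 and 2 follow.

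**Lemma 5.** *Let $f$ and $g$ be square integrable on the ranges of $u$ and $x$. Suppose that, for almost every $t$, we have $\varrho(t)\ne0$ and $f^{(4)}(u)=\varrho(t)g^{(4)}(u+t)$ as distributions on the section of $\Omega$. Then either $f$ and $g$ are polynomials of degree at most three, or there is $\mu\in\mathbb R$ such that $f^{(4)}$, $g^{(4)}$ and $\varrho$ are proportional to $e^{\mu u}$, $e^{\mu x}$ and $e^{-\mu t}$.*

**Proof.** Convolve both derivatives with the same narrow mollifier. We obtain smooth functions satisfying $D_1(u)=\varrho(t)D_2(u+t)$, for almost every $t$, on a slightly smaller hexagon.

If $D_1(u_0)=0$, then $D_2(u_0+t)=0$ on an open interval of $t$, so $D_1$ vanishes near $u_0$. By connectedness, $D_1$ and $D_2$ are either both identically zero or both free of zeros. In the second case $(D_1'/D_1)(u)=(D_2'/D_2)(u+t)$ throughout the hexagon, so both sides equal a constant $\mu$. Then $\varrho$ is proportional to $e^{-\mu t}$, which shows that $\mu$ does not depend on the mollifier. Letting its width tend to zero proves the lemma. □

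*Identifiability.* Suppose that $a(t)+b(t)f(u)+c(t)g(u+t)=m_*$ almost everywhere. With $F=f'$ and $G=g'$ as distributions,

$$b(t)F(u)+c(t)G(u+t)=M_t:=t^2u^2+(1+2t^3)u+t^4=t^2x^2+x-t. \tag{13}$$

For distinct $t$, the polynomials $M_t$ are not proportional, whether they are written in $u$ or in $x$. Hence $b$ and $c$ are nonzero almost everywhere, and neither $F$ nor $G$ is zero. Lemma 5 applies with $\varrho=-c/b$.

Suppose first that $F=F_0+F_1u+F_2u^2$ and $G=G_0+G_1x+G_2x^2$. The determinant of $M_t$, $F$ and $G(\cdot+t)$ in the basis $1,u,u^2$ must vanish, that is,

$$F_2G(t)-F_0G_2+t^2\{G_1F(-t)-G_0F'(-t)\}=0 .$$

Equating coefficients of $t$ gives

$$F_2G_1=0,\qquad2F_2G_0=F_1G_1,\qquad F_2G_2+F_0G_1=F_1G_0,\qquad F_2G_0=F_0G_2 .$$

If $F_2\ne0$, the first three equations force $G=0$. So $F_2=0$, and $G_2\ne0$ because $M_t$ has degree two. It follows that $F_0=0$, $F_1\ne0$ and $G_1=G_0=0$. Then (13) gives $bF_1=1$ and $cG_2=t^2$. After normalization this is $\theta^*$.

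It remains to exclude the exponential case of Lemma 5. If $\mu\ne0$, then $F$ and $G$ are quadratics plus exponential terms, and the exponential terms cancel in (13). The quadratics satisfy (13) with the same $b$ and $c$. By the preceding paragraph $c/b$ is proportional to $t^2$, a contradiction.

If $\mu=0$, then $b/c$ is constant and $F,G$ have degree at most three. The coefficients of $u^2$ and $u$ in (13) give $t^2/c=P_1(t)$ and $(1+2t^3)/c=P_2(t)$, for polynomials $P_1,P_2$ with $\deg P_1\le1$. Then $(1+2t^3)P_1=t^2P_2$, so $t^2$ divides $P_1$ and $P_1=0$, which is impossible. Assumption 3 follows.

*The curve.* Put

$$\begin{aligned}b_\lambda&=1+2\lambda t+2\lambda^2t^2,&f_\lambda&=u^2/2+\lambda u^3/3+\lambda^2u,\\c_\lambda&=t^2-\lambda-2\lambda^2t,&g_\lambda&=x^3/3+\lambda x+\lambda^2x^2,\end{aligned}$$

and $a_\lambda=-2\lambda t^3/3-\lambda^2(t^4/3-t)$. Direct expansion gives

$$a_\lambda+b_\lambda f_\lambda+c_\lambda g_\lambda=m_*+\lambda^3\psi+O(\lambda^4),\qquad\partial_u\psi=2t^2u^2-2(u+t).$$

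Normalize these factors as in (2), and let $\theta_\lambda$ be the cubic Taylor polynomial in $\lambda$ of the result. This curve has the same expansion, and its components have degree at most four. Also $h_1\in\mathcal K$, and $h_1\ne0$ because $f_\lambda$ acquires a cubic term at first order.

*Order.* In the unnormalized factors, the equation $Ah=\gamma\psi$ reads

$$\dot a(t)+\dot b(t)u^2/2+\dot f(u)+\dot c(t)x^3/3+t^2\dot g(x)=\gamma\psi . \tag{14}$$

Since $t^2$ is not an exponential function, Lemma 5 shows that $\dot f'$ and $\dot g'$ have degree at most two. Denote their coefficients by $F_i$ and $G_i$. Differentiate (14) in $u$, and apply the functional $v_0+v_1u+v_2u^2\mapsto v_0-t^2v_2$, which annihilates $u$ and $(u+t)^2$. The result is

$$F_0+(G_0-F_2)t^2+G_1t^3=-2\gamma(t+t^4).$$

Thus $\gamma=0$, so $\psi\notin A\mathcal H_0$. Moreover $F_0=G_1=0$ and $G_0=F_2$.

The coefficients $F_1,G_2$ and the two constants of integration correspond to rescaling and recentering the factors, and are fixed by (2). The functions $\dot a,\dot b,\dot c$ are then determined by (14). Hence $\mathcal K$ is one-dimensional, and $\theta^*$ is simple of order three. □
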